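\documentclass{amsart}
\usepackage{amssymb,bm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notations}[theorem]{Notations}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tria}{\mathcal{T}}
\newcommand{\Lis}{\mathcal{L}\mathrm{is}}
\newcommand{\cLis}{\mathcal{L}\mathrm{is}_c}
\newcommand{\Id}{\mathrm{Id}}
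\newcommand{\hd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\mathopen{|\!|\!|}#1\mathclose{|\!|\!|}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\sten}{st}

\title[Uniform preconditioners on local trial spaces]{Uniform preconditioners on trial spaces with a stable local basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For elliptic operators of order $2s$ on a bounded Lipschitz domain in $\R^d$, we construct uniform preconditioners whose application has linear complexity. The trial space only needs a locally supported, locally $L_2$-stable basis that satisfies an inverse inequality, relative to a shape regular mesh of any grading. No approximation property is required, and the operator may contain any nonnegative local terms that are bounded at the scale of the mesh. Neither an opposite order operator nor a mesh hierarchy has to be given. The result holds for all $s>0$ if $d\le2$, for $0<s<3$ if $d=3$, and for $0<s<2+\frac{2}{d-2}$ if $d\ge4$. On compact Lipschitz manifolds it holds for $0<s\le1$. The one-time set-up has polynomial, but not linear, cost.
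\end{abstract}

\maketitle

\section{Introduction}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, let $\V_h$ run through a family of finite dimensional subspaces of $H^s(\Omega)$, and let $A_h\colon\V_h\to\V_h'$ be discretized elliptic operators of order $2s$. We look for preconditioners $G_h\colon\V_h'\to\V_h$ that are cheap to apply and \emph{uniform}, meaning that the condition number of $G_hA_h$ is bounded over the family. Our question is how little has to be known about $\V_h$.

Within the framework of operator preconditioning (\cite{Hip}), Stevenson and van Veneti\"e \cite{SvV} constructed such preconditioners for $s\in[0,1]$ and continuous piecewise polynomials of fixed degree on shape regular simplicial meshes. For piecewise linears their preconditioner is
\[
\bm D^{-1}\big(\bm p^\top\bm B\,\bm p+\beta_1\bm D^{1+\frac{2s}{d}}\big)\bm D^{-1},
\]
where $\bm D$ is diagonal, $\bm p$ is sparse, and $\bm B$ discretizes a given operator of order $-2s$ on the same mesh. They later simplified it in \cite{SvVs}. Suitable opposite order operators for pseudodifferential Dirichlet problems are discussed in \cite{GSU}.

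There are also methods that need no such operator. Multi-level preconditioners for fractional orders on nested meshes can be found in \cite{SvVl,FMP,BNWX}. On unstructured meshes, auxiliary space methods are available for second order problems (\cite{Xu,GWX,BM}) and for fourth order problems (\cite{ZX}, see also \cite{Mor}). Approximate inverses of uniformly elliptic problems, with cost that is linear up to logarithms, are given in \cite{BH,Bor,SSO}. For symmetric diagonally dominant matrices, Lee, Peng and Spielman \cite{LPS} obtained uniform preconditioners of linear size that can be computed in polynomial time.

The analysis in \cite{SvV} rests on a bounded Fortin projector, and so on the approximation property of $\V_h$. This property is lost when constraints are imposed at the nodes, as happens for active sets, or for the tangent spaces in the computation of harmonic maps and of isometric deformations of plates. For $s>1$ even localization by cut-off functions breaks down. As an example, take $d\ge2$, quadratic splines of width $h$ on the unit cube, and the energy
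\[
\|u\|_{H^2}^2+h^{-2}\|\partial_1u\|_{L_2}^2 .
\]
A function $u=f(x_2,\dots,x_d)$ has energy $\|f\|_{H^2}^2$. Every function that equals $u$ at $x_1=0$ and vanishes at $x_1=1$ has energy at least $h^{-2}\|f\|_{L_2}^2$. So the functions that cannot be cut off stably fill subspaces whose dimension is unbounded as $h\to0$. We will have to deal with such subspaces without knowing their structure.

\subsection{Contributions}
Our main result is Theorem~\ref{thm:main}. It goes beyond the result of \cite{SvV} in the following ways.
\begin{itemize}
\item The trial space is the span of \emph{any} locally supported, locally $L_2$-stable collection that satisfies an inverse inequality. It may be vector-valued, and it need not consist of piecewise polynomials or reproduce any polynomial.
\item \emph{Any} nonnegative local terms that are bounded by multiples of $h^{-2s}\|\cdot\|_{L_2}^2$ may be added to the operator. The condition number is bounded independently of them.
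\item On domains, the order may be any $2s<2s_d$, where
\begin{equation}\label{sd}
s_1=s_2:=\infty,\qquad s_3:=3,\qquad s_d:=2+\tfrac{2}{d-2}\quad(d\ge4).
\end{equation}
So fourth order problems are covered in every dimension.
\item No opposite order operator is needed, and the total cost of an application is linear in the number of mesh cells.
\end{itemize}
As in \cite{SvV}, the grading of the mesh is limited only by shape regularity.

This generality has a price. The preconditioner of \cite{SvV} is given by an explicit formula, whereas ours has to be precomputed. For that one-time computation we only prove a bound that is cubic up to logarithms (Remark~\ref{rem:setup}). Our constants depend on $s$ and on the Lipschitz domain, we have not optimized them, and we report no experiments. On manifolds we keep the restriction $s\le1$.

Several ingredients come from earlier work. We pass to an auxiliary tree of cubes in the spirit of \cite{Nep,Xu,GWX}, and contract its long paths as in a compressed quadtree (\cite{Har}). Coarse unknowns are selected by local spectral problems as in \cite{BL,GenEO}. Their number may grow with the scale, as in \cite{Bor,HY}, and the errors are made summable over the scales as in \cite{LPS}. The main new step is the bound on that number in Proposition~\ref{prop:cut}. It combines a trace argument with random cuts, known from \cite{MTTV}, and with adaptive piecewise polynomial approximation (\cite{BS}).

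\subsection{Outline}
After fixing notation in Sect.~\ref{sec:not}, we state the assumptions and the main theorem in Sect.~\ref{sec:spaces}. In Sect.~\ref{sec:tree} the theorem is reduced to the approximate inversion of a sparse matrix on a tree of cubes. The approximate inverse is built in Sect.~\ref{sec:B}. Manifolds and essential boundary conditions are the subject of Sect.~\ref{sec:ext}.

\section{Notations}\label{sec:not}

\begin{notations}
Functions take values in $\R^n$ for a fixed $n$, and $\|\cdot\|_s$ is the norm of $H^s(\Omega)$. We write $\cP$ for the polynomials of degree at most $\lfloor s\rfloor$. The constants hidden in $\lesssim$ and $\eqsim$, and in the words `bounded' and `boundedly many', depend only on $\Omega$, $d$, $n$, $s$ and the constants in the stated hypotheses.

As in \cite{SvV}, $\Lis$ denotes the boundedly invertible operators, $\cLis$ the coercive ones among them, and $\kappa$ the condition number. Membership of $\cLis$ is \emph{uniform} if the norms are $\lesssim1$ and the coercivity constants are $\gtrsim1$. A quadratic form $E$ has bilinear form $E(\cdot,\cdot)$ and matrix $\bm E$. Symmetric matrices are ordered as quadratic forms.
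\end{notations}

\begin{notations}
After a scaling and a shift, $\overline\Omega\subset Q_0:=[0,1)^d$. A \emph{cube} is a half-open dyadic subcube $Q$ of $Q_0$, with side $\ell_Q$, centre $x_Q$ and parent $\hat Q$. Each cube counts as its own ancestor and descendant. Two cubes are \emph{adjacent} if they have the same size and their closures meet. A \emph{tree} is a finite nonempty set of cubes that is closed under taking ancestors.

We identify $Q$ with the point $(x_Q,\ell_Q)$ of $\R^d\times(0,\infty)$, and equip this half-space with its hyperbolic distance $\hd$. It satisfies
\begin{equation}\label{hyp}
\hd\big((x,y),(x',y')\big)\le\frac{|x-x'|+|y-y'|}{\min(y,y')}.
\end{equation}
Two points are called \emph{near} if their distance is bounded, that is, if $y\eqsim y'$ and $|x-x'|\lesssim y$. Only boundedly many cubes are near a given point. Adjacent cubes have adjacent parents, and near cubes have adjacent ancestors a bounded number of generations up.
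\end{notations}

\section{Trial spaces with a stable local basis}\label{sec:spaces}
A mesh enters only through a \emph{mesh function} $h\colon\overline\Omega\to(0,1]$, which is required to have Lipschitz constant at most $1/(6\sqrt d)$. We set
\[
N:=\int_\Omega h^{-d}\,dx .
\]
For a conforming, uniformly shape regular simplicial partition $\tria$ (with neighbours of comparable size if $d=1$), take for $h$ a small fixed multiple of the continuous piecewise linear function whose value at each vertex is the diameter of its patch. The gradient of that function is bounded, and any two points of a Lipschitz domain are joined in it by a path of length comparable to their distance. So $h$ is a mesh function, and $N\eqsim\#\tria$.

Let $\cN^0\subseteq\cN$ be finite index sets. For $\nu\in\cN$, let $\omega_\nu\subseteq\overline\Omega$ be a nonempty measurable \emph{patch} and let $h_\nu>0$. The trial space is
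\[
\V_h:=\Span\{\phi_\nu\colon\nu\in\cN^0\}\subset H^s(\Omega),
\]
and $q_\nu$ ($\nu\in\cN$) are quadratic forms on $\V_h$, possibly zero. We assume the following.
\begin{itemize}
\item[(A1)] $\diam\omega_\nu\lesssim h_\nu$, and $h\eqsim h_\nu$ on $\omega_\nu$. Each ball $B(x,h(x))$, $x\in\overline\Omega$, meets $\omega_\nu$ for only boundedly many $\nu$.
\item[(A2)] $\phi_\nu$ vanishes outside $\omega_\nu$, and $\|\phi_\nu\|_0+h_\nu^s\|\phi_\nu\|_s\lesssim1$.
\item[(A3)] The coefficients of every $u=\sum_\nu c_\nu\phi_\nu$ satisfy $|c_\nu|\lesssim\|u\|_{L_2(\omega_\nu)}$.
\item[(A4)] $0\le q_\nu(u)\lesssim h_\nu^{-2s}\|u\|^2_{L_2(\omega_\nu)}$ for $u\in\V_h$.
\end{itemize}
The space $\V_h$ is normed by
\[
\nrm{u}^2:=\|u\|_s^2+\sum_{\nu\in\cN}q_\nu(u).
\]

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, let $0<s<s_d$, and assume {\rm(A1)--(A4)}. Then there is a self-adjoint $G_h\in\cLis(\V_h',\V_h)$, uniformly, whose matrix representation can be applied in $\lesssim N$ operations once it has been set up. In particular,
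\[
\kappa(G_hA_h)\lesssim\kappa(A_h)\qquad\big(A_h\in\Lis(\V_h,\V_h')\big).
\]
\end{theorem}

For $s=0$ the identity matrix is a uniform preconditioner, by (A1)--(A4).

\begin{remark}
After normalization in $L_2$, the usual finite element bases satisfy (A1)--(A3). Examples are Lagrange elements for $s<\frac32$ and Argyris elements for $s<\frac52$.

The assumptions are preserved when basis functions are deleted, so that \emph{all principal submatrices} of a stiffness matrix are covered with one constant. They are also preserved when the basis functions at each node are replaced by any number of linear combinations with orthonormal coefficient vectors. Hence at every node one may impose any homogeneous linear conditions on its degrees of freedom, with no relation between the conditions at different nodes.

For $s=2$ and piecewise polynomials, (A4) allows terms $\int_\Omega\bm a\nabla u\cdot\nabla u$ with any measurable symmetric matrix field $0\le\bm a\lesssim h^{-2}\Id$, however rough, anisotropic or degenerate.
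\end{remark}

\section{Reduction to a tree of cubes}\label{sec:tree}

\subsection{Admissible forms}
Let $\cK$ be a tree and let $\Lambda\ge1$. A \emph{field} is a collection $z=(z_Q)_{Q\in\cK}$ with $z_Q=(P_Q,b_Q)\in\cP\times\R^{n_Q}$, for given $0\le n_Q\le\Lambda$. We denote the space of fields by $\W$, and those that vanish outside $X\subseteq\cK$ by $\W(X)$. Set
\[
|P|_Q:=\ell_Q^{-s}\|P\|_{L_2(Q)},\qquad|z_Q|^2:=|P_Q|_Q^2+|b_Q|^2,\qquad P_{\hat Q_0}:=0,
\]
and define the \emph{stencil} $\sten(Q):=\{Q'\in\cK\colon\hd(Q,Q')\le\Lambda\}$. We call a sum $E=\sum_{Q\in\cK}E_Q$ of quadratic forms on $\W$ \emph{admissible} if
\begin{equation}\label{adm}
|P_Q-P_{\hat Q}|_Q^2+|b_Q|^2\le E_Q(z)\le\Lambda\sum_{Q'\in\sten(Q)}|z_{Q'}|^2\qquad(Q\in\cK,\ z\in\W).
\end{equation}
Then $E$ is positive definite, and $E_Q$ depends only on the values on $\sten(Q)$. Matrices of operators and forms on $\W$ refer to a basis that is chosen cube by cube. The following result will be proved in Sect.~\ref{sec:B}.

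\begin{theorem}\label{thm:tree}
Let $0<s<s_d$ and $\eps\in(0,1)$. For every admissible $E$ there is a symmetric matrix $\bm B$ with
\[
(1-\eps)\bm E^{-1}\le\bm B\le(1+\eps)\bm E^{-1}
\]
that, once set up, can be applied in at most $C\eps^{-C}\#\cK$ operations. The constant $C$ depends only on $d$, $n$, $s$ and $\Lambda$.
\end{theorem}

\subsection{An admissible form that represents the norm}
Let $\cD$ be the set of cubes that meet $\overline\Omega$. For $Q\in\cD$ put $Q^*:=5Q\cap\Omega$, where $5Q$ is the concentric dilate, so that $|Q^*|\eqsim\ell_Q^d$. With $e_Q(u):=\min_{P\in\cP}\|u-P\|_{L_2(Q^*)}$ it holds that
\begin{equation}\label{besov}
\|u\|_s^2\eqsim\|u\|_0^2+\sum_{Q\in\cD}\ell_Q^{-2s}e_Q(u)^2\qquad(u\in H^s(\Omega)).
\end{equation}
Indeed, \cite[Thm.~1.6]{Shv} gives this equivalence with the sum replaced by
\[
\int_0^1\int_\Omega t^{-2s-d}\min_{P\in\cP}\|u-P\|^2_{L_2(\Omega\cap(x+[-t,t]^d))}\,dx\,\frac{dt}{t}.
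\]
To pass to the sum, use that $x+[-t,t]^d$ is contained in $5Q$ for $x\in Q$, $t\le\ell_Q$, and contains $5Q$ for $x\in Q^*$, $t\ge5\ell_Q$. For the finitely many cubes with $\ell_Q>\frac1{10}$, use $e_Q(u)\le\|u\|_0$.

We take the tree
\[
\cK:=\{Q\in\cD\colon\ell_Q\ge h(x)\text{ for some }x\in Q\cap\overline\Omega\}.
\]
For $Q\in\cK$ we have $h\lesssim\ell_Q$ on $Q^*$. Summation of a geometric series gives
\begin{equation}\label{geom}
\sum_{Q\in\cK}\ell_Q^{-a}\mathbf 1_{Q^*}\lesssim h^{-a}\qquad(a\in\{d,2s\}),
\end{equation}
and integration of the case $a=d$ shows that $\#\cK\lesssim N$.

Let $\cM$ be the set of maximal cubes in $\cD\setminus\cK$. They are disjoint and cover $\overline\Omega$. For $R\in\cM$ we have $h>\ell_R$ on $R\cap\overline\Omega$, and $\hat R\in\cK$. By the bound on the Lipschitz constant, $h\eqsim\ell_R$ on $5R\cap\overline\Omega$.

For $u\in\V_h$ and $\mathbf P=(P_Q)_{Q\in\cK}$, define
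\begin{align*}
E^\circ(\mathbf P)&:=\sum_{Q\in\cK}\Big(|P_Q-P_{\hat Q}|_Q^2+\sum_{Q'\in\cK\text{ adjacent to }Q}|P_Q-P_{Q'}|_Q^2\Big),\\
F_R(u,\mathbf P)&:=\ell_R^{-2s}\|u-P_{\hat R}\|^2_{L_2(R\cap\Omega)}+\sum_{Q\in\cD,\,Q\subseteq R}\ell_Q^{-2s}e_Q(u)^2\qquad(R\in\cM),\\
F(u,\mathbf P)&:=E^\circ(\mathbf P)+\sum_{R\in\cM}F_R(u,\mathbf P)+\sum_{\nu\in\cN}q_\nu(u).
\end{align*}
Near cubes have equivalent norms $|\cdot|_Q$, and they are linked through adjacent ancestors in a bounded number of steps. So for every fixed $\mu$,
\begin{equation}\label{chain}
\sum_{Q,Q'\in\cK,\ \hd(Q,Q')\le\mu}|P_Q-P_{Q'}|_Q^2\lesssim E^\circ(\mathbf P).
\end{equation}

\begin{proposition}\label{prop:norm}
For $u\in\V_h$ it holds that $\nrm{u}^2\eqsim\min_{\mathbf P}F(u,\mathbf P)$.
\end{proposition}

\begin{proof}
First let $P_Q$ attain $e_Q(u)$. If $Q'\in\cK$ is the parent of $Q$ or is adjacent to it, then $|Q^*\cap Q'^*|\gtrsim\ell_Q^d$. On such a subset of $5Q$, the $L_2$-norm of a polynomial from $\cP$ is equivalent to its $L_2(Q)$-norm (\cite[Prop.~3.1]{Shv}). Hence
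\[
|P_Q-P_{Q'}|_Q\lesssim\ell_Q^{-s}\big(e_Q(u)+e_{Q'}(u)\big).
\]
Also $|P_{Q_0}|_{Q_0}\lesssim\|u\|_0$ and $\|u-P_{\hat R}\|_{L_2(R\cap\Omega)}\le e_{\hat R}(u)$. Now \eqref{besov} gives $F(u,\mathbf P)\lesssim\nrm{u}^2$.

Next let $\mathbf P$ be arbitrary. For $x\in\Omega$ set $g_j(x):=P_Q(x)$, where $Q$ is the smallest cube of $\cK$ with $x\in Q$ and $\ell_Q\ge2^{-j}$, and set $g_{-1}:=0$. For large $j$, $g_j$ is the function $g$ that equals $P_{\hat R}$ on each $R\in\cM$. We have
\[
\|g_j-g_{j-1}\|_0^2\le4^{-js}\sum_{Q\in\cK,\ \ell_Q=2^{-j}}|P_Q-P_{\hat Q}|_Q^2 .
\]
Since $s>0$, Young's convolution inequality gives
\begin{equation}\label{young}
\|g\|_0^2+\sum_{j\ge0}4^{js}\|g-g_j\|_0^2\lesssim E^\circ(\mathbf P).
\end{equation}
Furthermore $\|h^{-s}(u-g)\|_0^2\lesssim F(u,\mathbf P)$, and so $\|u\|_0^2\lesssim F(u,\mathbf P)$. For $Q\in\cK$ with $\ell_Q=2^{-j}$,
\[
e_Q(u)\le\|u-g\|_{L_2(Q^*)}+\|g-g_j\|_{L_2(Q^*)}+\|g_j-P_Q\|_{L_2(Q^*)}.
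\]
As $h\lesssim\ell_Q$ on $Q^*$, the pieces of $g_j$ on $Q^*$ are polynomials $P_{Q'}$ with $Q'$ near $Q$. We square, multiply by $\ell_Q^{-2s}$ and sum over $\cK$. The three resulting sums are $\lesssim F(u,\mathbf P)$ by \eqref{geom}, \eqref{young} and \eqref{chain}, respectively. The terms of \eqref{besov} with $Q\notin\cK$, and the $q_\nu(u)$, are part of $F$.
\end{proof}

\subsection{Implementation}\label{sec:impl}
By (A3) there are uniformly bounded functionals $\lambda_\nu$ on $L_2(\omega_\nu)$ with $c_\nu=\lambda_\nu(u)$ for $u\in\V_h$. For each $\nu\in\cN$ let $Q_\nu\in\cK$ be the parent of some $R\in\cM$ that meets $\omega_\nu$. We replace the coefficients of $u$ by the variables
\[
b_\nu:=h_\nu^{-s}\big(c_\nu-\lambda_\nu(P_{Q_\nu})\big)\qquad(\nu\in\cN^0),
\]
and collect those with $Q_\nu=Q$ in $b_Q$. By (A1) there are boundedly many of them. This identifies the pairs $(u,\mathbf P)$ with the fields $z$. The coefficients are recovered as $\bm c=\bm pz$, where $\bm p$ has boundedly many nonzero entries in each row.

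Define $E(z):=F(u,\mathbf P)+\sum_\nu b_\nu^2$. We have $|b_\nu|\lesssim h_\nu^{-s}\|u-P_{Q_\nu}\|_{L_2(\omega_\nu)}$, and every $R\in\cM$ that meets $\omega_\nu$ is near $Q_\nu$. So \eqref{chain} shows that $E\eqsim F$.

To see that $E$ is admissible, let $E_Q$ be the sum of the $Q$th term of $E^\circ$, of $|b_Q|^2$, of the $F_R$ with $\hat R=Q$, and of the $q_\nu$ with $Q_\nu=Q$. The lower bound in \eqref{adm} is clear. By (A1), (A2), (A4), and \eqref{besov} applied to the $\phi_\nu$,
\[
F_R(u,\mathbf P)\lesssim|P_{\hat R}|^2_{\hat R}+\sum_{\omega_\nu\cap5R\ne\emptyset}h_\nu^{-2s}c_\nu^2,\qquad
q_\nu(u)\lesssim\sum_{\omega_{\nu'}\cap\omega_\nu\ne\emptyset}h_{\nu'}^{-2s}c_{\nu'}^2 .
\]
Since $h_\nu^{-s}|c_\nu|\lesssim|z_{Q_\nu}|$, the upper bound holds with some $\Lambda\lesssim1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The matrix $\bm p$ is surjective, so by Proposition~\ref{prop:norm}
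\[
\bm c^\top(\bm p\bm E^{-1}\bm p^\top)^{-1}\bm c=\min\{E(z)\colon\bm pz=\bm c\}\eqsim\nrm{\textstyle\sum_\nu c_\nu\phi_\nu}^2 .
\]
With $\bm B$ from Theorem~\ref{thm:tree} for $\eps=\frac12$, the matrix $\bm G_h:=\bm p\bm B\bm p^\top$ therefore has the required properties.
\end{proof}

\section{Construction of $\bm B$}\label{sec:B}
In this section $\cK$ is any tree, $E$ is admissible, and $0<s<s_d$. For each \emph{scale} $m=2^j\le2\#\cK$, $j\ge0$, we partition $\cK$ into $\lesssim\#\cK/m$ cells. We then show that, up to a small error, $\bm E^{-1}$ is described by local solves and by about $m^\beta$ coarse unknowns per cell, for some $\beta<\frac12$. Dense blocks of that size have about $m^{2\beta-1}\#\cK$ entries in total, which is summable over the scales.

\subsection{Partitions into cells}
Number the cubes of $\cK$ in depth-first preorder, giving $Q_0$ the number $0$. The descendants of any cube then form an interval. Let $\cS$ consist of the cubes whose number is divisible by $m$, and of the smallest common ancestors of pairs of such cubes. This set is closed under taking smallest common ancestors, and $\#\cS\le2\lceil\#\cK/m\rceil$.

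The \emph{spine} $\cA$ is the tree of all ancestors of cubes from $\cS$. A cube of $\cK\setminus\cA$ has fewer than $m$ descendants in $\cK$, and a cube of $\cA\setminus\cS$ has exactly one child in $\cA$.

We split the spine into \emph{segments}. Each spine cube that is adjacent to a cube of $\cS$, in particular each cube of $\cS$, is a \emph{short} segment by itself. The other spine cubes form maximal parent-to-child paths, the \emph{long} segments. The spine child of the last cube of a long segment is a short segment. So every segment has a cube that is near $\cS$, and the number of segments is $\lesssim\#\cK/m$.

\begin{lemma}\label{lem:seg}
Let $\sigma$ be a segment, let $\bar\sigma$ be the set of spine cubes adjacent to a cube of $\sigma$, and let $\mu>0$. The numbers of cubes of $\cA\setminus\bar\sigma$, of cubes of $\cS$, and of segments, at distance at most $\mu$ from $\sigma$ are bounded in terms of $\mu$ and $d$.
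\end{lemma}

\begin{proof}
In this proof, bounds may depend on $\mu$. For short segments the claims are clear, so let $\sigma$ be long. Then $\bar\sigma\cap\cS=\emptyset$, and $\bar\sigma$ contains the parent of each of its cubes that is smaller than the first cube of $\sigma$. Hence $\bar\sigma$ consists of at most $3^d$ paths, along which the spine does not branch.

Let $Q\in\cA\setminus\bar\sigma$ with $\hd(Q,\sigma)\le\mu$. Either $Q$ is near one of the two ends of $\sigma$, or it has an ancestor in $\bar\sigma$ a bounded number of generations up. In the latter case $Q$ is near the last cube of one of these paths. This gives the first bound, and with it the second one.

By the second bound, each of the paths contains boundedly many short segments. Between two consecutive ones it stays in one long segment. Together with the first bound this gives the third.
\end{proof}

Let $\cI$ be the graph whose vertices are the segments, two of them being joined if they contain adjacent cubes, or a parent and its child. By Lemma~\ref{lem:seg} it has bounded degree. Near spine cubes lie in segments at bounded distance in $\cI$.

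We now move every $Q\in\cK$ up to the spine. Define
\[
H(Q):=\ell_Q+\min_{Q'\in\cA}\big(|x_Q-x_{Q'}|+\ell_{Q'}\big),\qquad
\pi(Q):=\big(x_Q,H(Q)\big),\qquad p_Q:=\frac{\ell_Q}{H(Q)}\le1 .
\]
We have $|H(Q)-H(Q')|\le|x_Q-x_{Q'}|+|\ell_Q-\ell_{Q'}|$, so that by \eqref{hyp}
\begin{equation}\label{lip}
\hd\big(\pi(Q),\pi(Q')\big)\le2\,\frac{|x_Q-x_{Q'}|+|\ell_Q-\ell_{Q'}|}{\min(H(Q),H(Q'))}.
\end{equation}
In particular,
\begin{equation}\label{lipnear}
p_Q\eqsim p_{Q'}\quad\text{and}\quad\hd\big(\pi(Q),\pi(Q')\big)\lesssim p_Q\qquad\text{if $Q$ and $Q'$ are near.}
\end{equation}
Let $\alpha(Q)$ be a spine cube at minimal distance from $\pi(Q)$. A minimizer in the definition of $H(Q)$ has an ancestor with side $\eqsim H(Q)$, because $H(Q)\le2+\sqrt d$. Hence $\hd(\pi(Q),\alpha(Q))\le\mu_0$ for a constant $\mu_0$. We enlarge $\mu_0$ so that it also bounds the distance between adjacent cubes.

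The \emph{cells} of scale $m$ are the sets
\[
\cB_\sigma:=\{Q\in\cK\colon\alpha(Q)\in\sigma\}\qquad(\sigma\in\cI).
\]
They partition $\cK$, and distances between them are measured in $\cI$. If $\pi(Q)$ and $\pi(Q')$ are near, and in particular if $Q$ and $Q'$ are near, then the cells of $Q$ and $Q'$ are at bounded distance. For $m=1$ all segments are short and $H(Q)\le2\ell_Q$, so that each cell has boundedly many cubes.

\begin{lemma}\label{lem:scales}
Each cell of scale $m$ meets boundedly many cells of scale $2m$, and conversely.
\end{lemma}

\begin{proof}
We mark the objects of scale $2m$ with a tilde, and write $\iota(Q)\in\tilde\cI$ for the segment that contains $\tilde\alpha(Q)$. We have $\tilde\cS\subseteq\cS$, $\tilde\cA\subseteq\cA$ and $\tilde H\ge H$. Each segment of scale $m$ meets at most one of scale $2m$.

\emph{Step 1: $\iota(\cB_\sigma)\cup\iota(\sigma)$ has bounded diameter in $\tilde\cI$.}
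Let $T$ be the first cube of $\sigma\in\cI$, and let $Q\in\sigma$. If $\tilde H(Q)\ge\ell_T$, then $\tilde\pi(Q)$ is near $\tilde\pi(T)$ by \eqref{lip}. Otherwise $\tilde\pi(Q)$, and hence $\tilde\alpha(Q)\in\cA$, is near an ancestor of $Q$ in $\sigma$. By Lemma~\ref{lem:seg}, $\tilde\alpha(Q)$ then lies in one of boundedly many segments of scale $m$. So $\iota$ takes boundedly many values on $\sigma$. Its values at consecutive cubes are at bounded distance, and therefore $\iota(\sigma)$ has bounded diameter.

For $Q\in\cB_\sigma$ we apply \eqref{lip} at scale $2m$ to $Q$ and $\alpha(Q)\in\sigma$. The numerator is $\lesssim H(Q)$ and the denominator is $\gtrsim H(Q)$. So $\iota(Q)$ is at bounded distance from $\iota(\sigma)$. This proves Step~1 and the first claim.

Every $\sigma\in\cI$ is near a cube of $\cS$, and each such cube is near boundedly many $\sigma$. For the converse claim it thus suffices to show that each cell of scale $2m$ contains boundedly many cubes of $\cS$. Let $\zeta(Q)$ be the smallest cube of $\tilde\cS$ that contains $Q$.

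\emph{Step 2: each level set of $\zeta$ contains boundedly many cubes of $\cS$.}
The set $\zeta^{-1}(V)$ consists of the descendants of $V$, minus those of at most $2^d$ cubes $V_i\in\tilde\cS$, one for each child of $V$. It is a union of at most $2^d+1$ intervals, in which only $V$ can have a number divisible by $2m$. So boundedly many of its cubes have a number divisible by $m$. Any other cube of $\cS$ in it is the smallest common ancestor of two cubes taken from these and the $V_i$.

\emph{Step 3: $\zeta$ takes boundedly many values on a cell of scale $2m$.}
Let $T$ be the first cube of $\tau\in\tilde\cI$, let $Q\in\tilde\cB_\tau$, and let $V:=\zeta(Q)$. From $Q\subseteq V\in\tilde\cA$ we get $\tilde H(Q)\lesssim\ell_V$. If $\ell_V\le\ell_T$, then $V$ is near an ancestor of $\tilde\alpha(Q)$ in $\tau$, and Lemma~\ref{lem:seg} leaves boundedly many possibilities. If $\ell_V>\ell_T$, then $V=\zeta(Q')$, where $Q'$ is the smallest ancestor of $Q$ with $\ell_{Q'}\ge\ell_T$. This $Q'$ is near $T$, which again leaves boundedly many possibilities.
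\end{proof}

\subsection{Cutting off a field}
Fix a scale $m=2^j$ and a segment $\sigma$, and put $\psi(Q):=\hd(\pi(Q),\sigma)$. By \eqref{lipnear} there is a $\Lambda'\lesssim1$ with
\[
|\psi(Q)-\psi(Q')|\le\Lambda'p_Q\qquad\text{whenever }\hd(Q,Q')\le2\Lambda .
\]
Let $\theta_0:=2\mu_0+\Lambda'+1$. For $\theta\in\Theta:=[\theta_0,\theta_0+1]$ define
\[
U_\theta:=\{Q\in\cK\colon\psi(Q)\le\theta\},\qquad\Sigma_\theta:=\{Q\in\cK\colon|\psi(Q)-\theta|\le\Lambda'p_Q\}.
\]
Then $\cB_\sigma\subseteq U_\theta\subseteq O_\sigma:=U_{\theta_0+1}$. A stencil that meets both $U_\theta$ and its complement is contained in $\Sigma_\theta$. Moreover,
\begin{equation}\label{prob}
\big|\{\theta\in\Theta\colon Q\in\Sigma_\theta\}\big|\le2\Lambda'p_Q .
\end{equation}

We describe the \emph{collar} $\cC:=\bigcup_\theta\Sigma_\theta$. For $Q\in\cC$ we have $\mu_0<\hd(\alpha(Q),\sigma)\lesssim1$, so $\alpha(Q)\notin\bar\sigma$. By Lemma~\ref{lem:seg}, $\alpha$ takes boundedly many values on $\cC$. A spine cube $Q$ is near $\alpha(Q)$, and thus $\#(\cC\cap\cA)\lesssim1$.

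For $Q\in\cC\setminus\cA$ let $R(Q)$ be the largest ancestor of $Q$ that lies outside $\cA$ and has side at most $H(Q)$. Its parent lies in $\cA$ or has side larger than $H(Q)$, and in both cases $\ell_{R(Q)}\eqsim H(Q)$. So $R(Q)$ is near $\alpha(Q)$, and only boundedly many cubes occur as $R(Q)$.

If $Q\subseteq Q'\subseteq R(Q)$, then the Lipschitz bound for $H$ gives $H(Q')\eqsim H(Q)$, and \eqref{lip} gives $\psi(Q')\le\theta_1$ for a constant $\theta_1$. We take $\theta_1\ge\theta_0+1$, and define the local energy
\[
E^\sigma:=\sum_{\psi(Q)\le\theta_1}E_Q .
\]

The next lemma splits a field on the collar into a part that is controlled by the energy, and a part of which a typical cut sees few degrees of freedom. It is the only place where $s<s_d$ is used.

\begin{lemma}\label{lem:hardy}
There are a $\beta\in(0,\frac12)$, depending only on $d$ and $s$, and a linear map $z\mapsto(\tilde z_Q)_{Q\in\cC}$ on $\W$ with
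\[
\sum_{Q\in\cC}p_Q^2|\tilde z_Q|^2\lesssim E^\sigma(z),\qquad\int_\Theta r(\theta)\,d\theta\lesssim m^\beta,
\]
where $r(\theta)$ is the rank of $z\mapsto(z_Q-\tilde z_Q)_{Q\in\Sigma_\theta}$.
\end{lemma}

\begin{proof}
On $\cC\cap\cA$ we set $\tilde z_Q:=0$. It remains to treat the cubes $Q\in\cC\setminus\cA$ with $R(Q)=R$ for one fixed $R$. We count generations from $R$, so that such a $Q$ of generation $i$ has $p_Q\eqsim2^{-i}$. Recall that $R$ has fewer than $m$ descendants in $\cK$.

For integers $0\le i_0\le i_1$ that will be chosen below, put $m_0:=m2^{-di_0}$. Let $\cY$ consist of the descendants of $R$ in $\cK$ that have generation at most $i_0$, or more than $m_0$ descendants in $\cK$. It has at most $2^{d\min(i,i_0)}$ cubes of generation $i$. With $Y(Q)$ the smallest ancestor of $Q$ in $\cY$, define
\[
\tilde z_Q:=\begin{cases}(P_Q-P_{Y(Q)},\,b_Q)&\text{if $Q$ has generation at most $i_1$,}\\0&\text{otherwise.}\end{cases}
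\]

\emph{The rank.} In the first case $z_Q-\tilde z_Q$ is determined by $P_{Y(Q)}$. Let $Y\in\cY$ have generation $i$. On the cubes $Q$ with $Y(Q)=Y$ we have $p_Q\lesssim2^{-i}$, and by \eqref{lip} the function $\psi$ varies on them by $\lesssim2^{-i}$. So the $\theta$ for which one of them lies in $\Sigma_\theta$ form a set of measure $\lesssim2^{-i}$. In the second case we use \eqref{prob}. The contribution to $\int_\Theta r$ is therefore bounded by a multiple of
\begin{equation}\label{rank}
\sum_{i\ge0}2^{-i}2^{d\min(i,i_0)}+m2^{-i_1}.
\end{equation}

\emph{The energy.} The components $b_Q$ are controlled by \eqref{adm}. The polynomial $P_Q-P_{Y(Q)}$ is the sum of at most $i_1$ differences $D_{Q'}:=P_{Q'}-P_{\hat Q'}$ with $Q\subseteq Q'\subsetneq Y(Q)$. Such a $Q'$ is not in $\cY$. So its generation exceeds $i_0$, and $l$ generations below it there are at most $\min(m_0,2^{dl})$ cubes $Q$. For these,
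\[
p_Q^2\lesssim4^{-i_0-l},\qquad
|D_{Q'}|_Q^2\le\ell_Q^{d-2s}\|D_{Q'}\|^2_{L_\infty(Q')}\lesssim2^{l(2s-d)}|D_{Q'}|^2_{Q'} .
\]
Since $|D_{Q'}|^2_{Q'}\le E_{Q'}(z)$, the Cauchy--Schwarz inequality gives, for the sum over generations up to $i_1$,
\begin{equation}\label{energy}
\sum_Qp_Q^2|P_Q-P_{Y(Q)}|_Q^2\lesssim i_1^2\,\Xi\,E^\sigma(z),
\end{equation}
where
\[
\Xi:=4^{-i_0}\max_{0\le l\le i_1-i_0}\min(m_0,2^{dl})\,2^{l(2s-d-2)}.
\]

\emph{The parameters.} For $d=1$ take $i_0=i_1=j$. Then the left-hand side of \eqref{energy} vanishes, and \eqref{rank} is $\lesssim j+1\lesssim m^{1/4}$.

For $d\ge2$ and $\beta\in(0,\frac12]$, put $\gamma:=\beta/(d-1)$, $i_0:=\lceil\gamma j\rceil$ and $i_1:=\lceil(1-\beta)j\rceil$. Then \eqref{rank} is $\lesssim m^\beta$, and $\Xi\lesssim2^{j\xi(\beta)}$ with the continuous function
\[
\xi(\beta):=-2\gamma+\max_{0\le\lambda\le1-\beta-\gamma}\big(\min(1-d\gamma,d\lambda)+\lambda(2s-d-2)\big).
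\]
For $\beta=\frac12$ we have $1-d\gamma=1-\beta-\gamma=(d-2)\gamma$. The maximum is attained at an endpoint or at the kink $\lambda=(d-2)\gamma/d$, so that
\[
\xi(\tfrac12)=\gamma\Big(-2+\max\Big\{0,\ \frac{(d-2)(2s-2)}{d},\ (d-2)(2s-d-1)\Big\}\Big).
\]
This is negative precisely when $s<s_d$. Hence $\xi(\beta)<0$ for some $\beta<\frac12$, and for this choice $i_1^2\,\Xi\lesssim1$.
\end{proof}

Let $X\subseteq\cK$. For $z\in\W(X)$, let $C_\sigma z$ minimize $E$ over all fields in $\W(X\cap O_\sigma)$ that agree with $z$ on $\cB_\sigma$. This optimal cut-off is linear and depends only on $z|_{\cB_\sigma}$. As the example in the introduction indicates, it need not be uniformly bounded. It is, however, a bounded operator up to a correction of low rank.

\begin{proposition}\label{prop:cut}
There is a linear map $C_\sigma'\colon\W\to\W(O_\sigma)$ with
\[
E(C'_\sigma z)\lesssim E^\sigma(z)\qquad(z\in\W),
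\]
such that $C_\sigma-C'_\sigma$ has rank $\lesssim m^\beta$ on $\W(X)$. The bounds do not depend on $X$.
\end{proposition}

\begin{proof}
Let $z\in\W(X)$, $v:=C_\sigma z$ and $\theta\in\Theta$. The sharply truncated field $\mathbf 1_{U_\theta}z$ is a competitor in the definition of $v$, and therefore
\[
E(v)=E(v,\mathbf 1_{U_\theta}z)=\sum_{Q\in\cK}E_Q(v,\mathbf 1_{U_\theta}z).
\]
The terms whose stencil is disjoint from $U_\theta$ vanish. Those whose stencil lies in $U_\theta$ sum to at most $E(v)^{1/2}E^\sigma(z)^{1/2}$. All other stencils lie in $\Sigma_\theta$. For them we use the Cauchy--Schwarz and Young inequalities, \eqref{adm} and \eqref{lipnear}. We obtain, for any $\eta>0$ and with a constant $c_1$,
\begin{equation}\label{flux}
E(v)\le E(v)^{1/2}E^\sigma(z)^{1/2}+\eta\sum_{Q\in\Sigma_\theta}p_Q^{-1}E_Q(v)+\frac{c_1}{\eta}\sum_{Q\in\Sigma_\theta}p_Q|z_Q|^2 .
\end{equation}
Consider the nonnegative quadratic forms
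\[
T_\theta(z):=\eta\sum_{Q\in\Sigma_\theta}p_Q^{-1}E_Q(C_\sigma z)+\frac{c_1}{\eta}\sum_{Q\in\Sigma_\theta}p_Q|\tilde z_Q|^2 .
\]
By \eqref{prob} and Lemma~\ref{lem:hardy}, there is a constant $c_2\ge1$, independent of $\eta$, with
\begin{equation}\label{mean}
\int_\Theta T_\theta(z)\,d\theta\le c_2\big(\eta E(C_\sigma z)+\eta^{-1}E^\sigma(z)\big).
\end{equation}
We fix $\eta:=1/(8c_2)$.

Let $\mathscr B\subseteq\W(X)$ be any subspace such that $E^\sigma(z)<\eta^2E(C_\sigma z)$ for all nonzero $z\in\mathscr B$. Then $E(C_\sigma\,\cdot)$ defines an inner product on $\mathscr B$. Let $\operatorname{tr}T_\theta$ be the trace of $T_\theta|_{\mathscr B}$ with respect to it. By \eqref{mean},
\[
\int_\Theta\operatorname{tr}T_\theta\,d\theta\le\tfrac14\dim\mathscr B .
\]
On the other hand, the $z\in\mathscr B$ with $z=\tilde z$ on $\Sigma_\theta$ form a subspace of codimension at most $r(\theta)$. For these $z$, \eqref{flux} gives $T_\theta(z)\ge(1-\eta)E(C_\sigma z)\ge\frac12E(C_\sigma z)$. Hence
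\[
\operatorname{tr}T_\theta\ge\tfrac12\big(\dim\mathscr B-r(\theta)\big).
\]
Integration over $\Theta$ shows that $\dim\mathscr B\le2\int_\Theta r\,d\theta\lesssim m^\beta$.

So the quadratic form $E^\sigma-\eta^2E(C_\sigma\,\cdot)$ on $\W(X)$ has $\lesssim m^\beta$ negative eigenvalues, and it is nonnegative on a subspace $\mathscr G\subseteq\W(X)$ of codimension $\lesssim m^\beta$. Since $E^\sigma$ is positive semidefinite, $\mathscr G$ has an $E^\sigma$-orthogonal complement in $\W$. Let $\Pi\colon\W\to\mathscr G$ be the corresponding projector. Then $C_\sigma':=C_\sigma\Pi$ agrees with $C_\sigma$ on $\mathscr G$, and
\[
E(C'_\sigma z)\le\eta^{-2}E^\sigma(\Pi z)\le\eta^{-2}E^\sigma(z).\qedhere
\]
\end{proof}

\subsection{One scale}
We keep $m$ fixed, and identify operators on $\W$ with their matrices. A matrix has \emph{reach} $a$ if it couples only cubes whose cells are at distance at most $a$. It is \emph{$(a,\rho)$-thin} if it has the form $\bm U\bm V^\top$, where each $\sigma\in\cI$ owns at most $\rho$ columns of $\bm U$ and the corresponding columns of $\bm V$, and these columns are supported in the cells within distance $a$ of $\sigma$. Multiplying an $(a,\rho)$-thin matrix from either side by a matrix of reach $a'$ gives an $(a+a',\rho)$-thin one.

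\begin{proposition}\label{prop:one}
For every integer $t\ge1$ there are a symmetric $\bm L\ge0$ of reach $\lesssim t$, and an $(a,\rho)$-thin $\bm K$ with $a\lesssim t$ and $\rho\lesssim tm^\beta$, such that
\[
(1-3\cdot2^{-t})\bm E^{-1}\le\bm L+\bm K\bm E^{-1}\bm K^\top\le(1+3\cdot2^{-t})\bm E^{-1}.
\]
\end{proposition}

\begin{proof}
In this proof, norms, adjoints and orthogonality refer to $E(\cdot,\cdot)$.

\emph{Step 1: colouring.} There is an $a_0\lesssim1$ such that, for each $\sigma$, all cubes within distance $2\Lambda$ of $\{Q\colon\psi(Q)\le\theta_1\}$ lie in cells within distance $a_0$ of $\sigma$. Since $\cI$ has bounded degree, we can give its vertices colours $1,\dots,k$, with $k\lesssim1$, so that distinct vertices of one colour are more than $2a_0$ apart.

Let $X_c$ be the union of the cells of colour at least $c$. For $\sigma$ of colour $c$ we use Proposition~\ref{prop:cut} with $X=X_c$. Let $C_c$ and $C_c'$ be the sums of the $C_\sigma$ and of the $C'_\sigma$ of colour $c$. Both have bounded reach, because the bound for $C'_\sigma z$ implies that it depends only on the values that enter $E^\sigma(z)$.

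The spaces $\W(O_\sigma)$ of one colour are mutually orthogonal, and the corresponding $E^\sigma$ have no term in common. So $\|C'_c\|\lesssim1$. The orthogonal projector onto the sum of these spaces is $\Pi_c=\bm J_c\bm E$, where $\bm J_c$ is the sum of the inverses of the principal submatrices of $\bm E$ on the sets $O_\sigma$, extended by zero. Both $\bm J_c$ and $\bm E$ have bounded reach.

\emph{Step 2: what remains after cutting is thin.} The operator $\Id-C_c$ maps $\W(X_c)$ into $\W(X_{c+1})$. Since $X_1=\cK$ and $X_{k+1}=\emptyset$, we have $(\Id-C_k)\cdots(\Id-C_1)=0$. For
\[
K_0:=(\Id-C_k')\cdots(\Id-C_1')
\]
a telescoping sum therefore gives
\[
K_0=\sum_{c=1}^k(\Id-C'_k)\cdots(\Id-C'_{c+1})\,(C_c-C'_c)\,(\Id-C_{c-1})\cdots(\Id-C_1).
\]
Here $C_c-C_c'$ is applied only to fields in $\W(X_c)$. By Proposition~\ref{prop:cut}, $K_0$ is $(a,\rho)$-thin with $a\lesssim1$ and $\rho\lesssim m^\beta$.

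\emph{Step 3: local solves damp the rest.} We have
\[
\Id-K_0=\sum_{c=1}^k\Pi_c\,C'_c(\Id-C'_{c-1})\cdots(\Id-C'_1).
\]
The self-adjoint operator $S:=\frac1k\sum_c\Pi_c$ has its spectrum in $[0,1]$, and $\Pi_c\le kS$. So for integers $l\ge1$,
\[
\|(\Id-S)^l\Pi_c\|^2=\|\Pi_c(\Id-S)^l\|^2\le k\max_{\lambda\in[0,1]}\lambda(1-\lambda)^{2l}\le\frac{k}{2l}.
\]
We can thus fix $l\lesssim1$ such that $M:=(\Id-S)^l$ and $M_0:=M(\Id-K_0)$ satisfy $\|M\|\le1$ and $\|M_0\|\le\frac12$. Both have bounded reach.

\emph{Step 4: taking powers.} Define
\[
\bm K:=M^t-M_0^t=\sum_{i=1}^tM^iK_0M_0^{t-i},\qquad\bm L:=(\Id-M^{2t})\bm E^{-1}.
\]
By Step~2, $\bm K$ is thin with the stated parameters. The matrix $\bm L$ is symmetric and nonnegative. It is the product of a polynomial in $S$ of degree $2lt-1$ and $S\bm E^{-1}=\frac1k\sum_c\bm J_c$, so its reach is $\lesssim t$. Finally,
\[
(\bm L+\bm K\bm E^{-1}\bm K^\top)\bm E-\Id=\bm K\bm K^*-M^t(M^t)^* .
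\]
The norm of this self-adjoint operator is at most $2\cdot2^{-t}+4^{-t}\le3\cdot2^{-t}$.
\end{proof}

\subsection{Implementation}
All scales refer to the same matrix $\bm E$. We can therefore insert Proposition~\ref{prop:one} into itself, although the coarse unknowns of different scales are not nested.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
We may assume that $J:=\lceil\log_2\#\cK\rceil\ge1$. For $1\le j\le J$ let $t_j$ be the least integer with $3\cdot2^{-t_j}\le\eps_j:=\eps/(j+1)^2$. Let $\bm L_j$ and $\bm K_j=\bm U_j\bm V_j^\top$ be given by Proposition~\ref{prop:one} for $m=2^j$ and $t=t_j$. Define
\[
\bm B_{J+1}:=\bm E^{-1},\qquad\bm B_j:=\bm L_j+\bm K_j\bm B_{j+1}\bm K_j^\top,\qquad\bm B:=\bm B_1 .
\]
Since $\bm L_j\ge0$, induction gives
\[
\prod_j(1-\eps_j)\,\bm E^{-1}\le\bm B\le\prod_j(1+\eps_j)\,\bm E^{-1}.
\]
As $\sum_j\eps_j\le\frac23\eps$, both products lie in $[1-\eps,1+\eps]$.

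With $\bm V_0:=\Id$, we store only the matrices
\[
\widehat{\bm L}_j:=\bm V_{j-1}^\top\bm L_j\bm V_{j-1},\qquad
\widehat{\bm U}_j:=\bm V_{j-1}^\top\bm U_j,\qquad
\widehat{\bm B}_{J+1}:=\bm V_J^\top\bm E^{-1}\bm V_J .
\]
The matrices $\widehat{\bm B}_j:=\bm V_{j-1}^\top\bm B_j\bm V_{j-1}$ satisfy $\widehat{\bm B}_1=\bm B$ and
\[
\widehat{\bm B}_j=\widehat{\bm L}_j+\widehat{\bm U}_j\widehat{\bm B}_{j+1}\widehat{\bm U}_j^\top .
\]
An application of $\bm B$ by this recursion uses each stored entry at most twice.

It remains to count these entries. Below, $C$ denotes varying constants. Since the graphs $\cI$ have bounded degree, a column of $\bm V_{j-1}$ is supported in at most $C^{t_j}$ cells of scale $2^{j-1}$. By Lemma~\ref{lem:scales}, this column and its image under $\bm L_j$ are supported in at most $C^{t_j}$ cells of scale $2^j$. By the same lemma, those cells meet the supports of at most $C^{t_j}2^{\beta j}$ columns of $\bm V_{j-1}$ and of $\bm U_j$. The number of columns of $\bm V_{j-1}$ is $\lesssim t_j2^{(\beta-1)j}\#\cK$. For $j=1$ these statements hold because cells of scale $1$ have boundedly many cubes.

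So $\widehat{\bm L}_j$ and $\widehat{\bm U}_j$ have at most $C^{t_j}2^{(2\beta-1)j}\#\cK$ nonzero entries. The dense matrix $\widehat{\bm B}_{J+1}$ has $\lesssim t_J2^{\beta J}$ rows, and it obeys this bound with $j=J$. Since $2^{t_j}\le6(j+1)^2/\eps$ and $\beta<\frac12$, the total is at most
\[
C\,\#\cK\sum_{j\ge1}\Big(\frac{(j+1)^2}{\eps}\Big)^C2^{(2\beta-1)j}\lesssim\eps^{-C}\#\cK .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:setup}
The preconditioner depends on $\bm E$ and $\bm p$, which are assembled from local matrices of bounded size, and not on $A_h$. Given $\bm E$, the set-up at scale $2^j$ consists of finding the cells, of Gaussian eliminations on local matrices whose sizes sum to $\lesssim N$, and of $\lesssim t_j$ matrix products. In particular $\mathscr G$ is found by diagonalizing a local quadratic form by congruence, and the splitting of Lemma~\ref{lem:hardy} occurs only in the analysis. With dense linear algebra in exact arithmetic and $\eps=\frac12$, this takes $\lesssim N^3\log^2(2+N)$ operations in total. We do not prove a better bound.
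\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Manifolds}
Let $\Gamma\subset\R^{d'}$ be a compact $d$-dimensional Lipschitz manifold, with or without boundary. The setting of Sect.~\ref{sec:spaces} is meaningful with $\Gamma$ in place of $\overline\Omega$.

\begin{corollary}\label{cor:man}
On $\Gamma$, the conclusion of Theorem~\ref{thm:main} holds under {\rm(A1)--(A4)} for $0<s\le1$.
\end{corollary}

\begin{proof}
Let $\Omega:=(0,\frac12)^d$. There are finitely many bi-Lipschitz embeddings $\chi_i\colon\overline\Omega\to\Gamma$ ($i\ge1$), a nonnegative Lipschitz partition of unity $(\eta_i)$, and a $\delta>0$, such that all points of $\Gamma$ within distance $2\delta$ of $\supp\eta_i$ lie in the range of $\chi_i$.

Let $\V_0$ be spanned by the $\phi_\nu$ with $\diam\omega_\nu>\delta$. These have $h_\nu\gtrsim1$, so there are boundedly many of them, and on $\V_0$ the norm $\nrm{\cdot}$ is equivalent to the Euclidean norm of the coefficients. Let $\V_i$ be spanned by those remaining $\phi_\nu$ whose patch meets $\supp\eta_i$. Theorem~\ref{thm:main} applies to the pull-back of $\V_i$, with the nonempty sets $\chi_i^{-1}(\omega_\nu)$ as patches and a fixed multiple of $h\circ\chi_i$ as mesh function. By the additive Schwarz lemma, the sum of the preconditioners for these finitely many spaces is uniform if the splitting $\V_h=\sum_{i\ge0}\V_i$ is stable.

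By (A3) the component of $u\in\V_h$ in $\V_0$ has norm $\lesssim\|u\|_0$, so we may assume that it vanishes. Pick $x_\nu\in\omega_\nu$ and set $u_i:=\sum_\nu\eta_i(x_\nu)c_\nu\phi_\nu\in\V_i$. Then $u=\sum_iu_i$, and
\[
u_i=\eta_iu+\sum_\nu c_\nu w_\nu,\qquad w_\nu:=(\eta_i(x_\nu)-\eta_i)\phi_\nu .
\]
On $\omega_\nu$ the factor $\eta_i(x_\nu)-\eta_i$ agrees with a uniformly Lipschitz function of size $\lesssim h_\nu$. So (A2) gives $h_\nu^{-s}\|w_\nu\|_0+\|w_\nu\|_s\lesssim h_\nu^{1-s}\lesssim1$.

We apply \eqref{besov} in the chart $\chi_i$. For $Q\in\cK$ we use \eqref{geom}, and for $Q\notin\cK$ we use that $Q^*$ meets boundedly many patches. This yields
\[
\Big\|\sum_\nu c_\nu w_\nu\Big\|_s^2\lesssim\sum_\nu c_\nu^2\big(h_\nu^{-2s}\|w_\nu\|_0^2+\|w_\nu\|_s^2\big)\lesssim\|u\|_0^2,
\]
and hence $\|u_i\|_s\lesssim\|u\|_s$. Finally, (A4) applied to $u_i-\eta_i(x_\nu)u$ gives
\[
q_\nu(u_i)\lesssim q_\nu(u)+h_\nu^{2-2s}\sum_{\omega_{\nu'}\cap\omega_\nu\ne\emptyset}c_{\nu'}^2 .
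\]
Summing over $\nu$, we conclude that $\nrm{u_i}\lesssim\nrm{u}$.
\end{proof}

\subsection{Essential boundary conditions}
We check that the spaces of \cite{SvV} are covered when the domain or manifold is Lipschitz. There $\V_h$ consists of the continuous piecewise polynomials of fixed degree that vanish on a fixed union $\gamma$ of boundary faces, and it carries the norm of
\[
\V:=[L_2,H^1_{0,\gamma}]_{s,2}.
\]
For $s=1$ or $\gamma=\emptyset$ this is the $H^s$-norm. So let $0<s<1$ and $\gamma\ne\emptyset$, let $\delta_\gamma$ be the distance to $\gamma$, and let $S_t:=\{\delta_\gamma<2t\}$.

The $K$-functionals $K_\gamma$ of $(L_2,H^1_{0,\gamma})$ and $K$ of $(L_2,H^1)$ are related by
\[
K_\gamma(t,u)\eqsim K(t,u)+\|u\|_{L_2(S_t)},
\]
with constants that depend on $\gamma$. The bound $\gtrsim$ follows from Friedrichs' inequality $\|w\|_{L_2(S_t)}\lesssim t\|w\|_1$ on $H^1_{0,\gamma}$. For the bound $\lesssim$, multiply an approximation $w\in H^1$ to $u$ by $\min(1,\max(0,\delta_\gamma/t-1))$. Integrating the squares against $t^{-2s-1}\,dt$ gives the familiar equivalence
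\[
\|u\|_\V^2\eqsim\|u\|_s^2+\sum_{T\in\tria}q_T(u),\qquad q_T(u):=\int_T\delta_\gamma^{-2s}|u|^2 .
\]

Let $h_T$ be the diameter of $T$, and let $\omega_T$ be the union of the elements that meet $T$. For a small constant $c>0$, each $x\in T$ with $\delta_\gamma(x)\le ch_T$ is joined to $\gamma$ by a path in $\omega_T$ of length $\lesssim\delta_\gamma(x)$. At such points $|u(x)|\lesssim\delta_\gamma(x)h_T^{-1}\|u\|_{L_\infty(\omega_T)}$ for $u\in\V_h$. It follows that $q_T(u)\lesssim h_T^{-2s}\|u\|^2_{L_2(\omega_T)}$. So (A1)--(A4) hold, with $\cN^0$ the set of Lagrange nodes outside $\gamma$ and $\cN:=\cN^0\cup\tria$. In particular, the hypersingular integral equation on Lipschitz surfaces and screens is covered.

\section{Conclusion}
For $0<s<s_d$ on Lipschitz domains, and for $0<s\le1$ on Lipschitz manifolds, a stable local basis with an inverse inequality suffices for the existence of a uniform preconditioner with linear application cost. Approximation properties of the trial space, a Fortin projector and an opposite order operator can all be dispensed with. Two questions remain open: whether the set-up can be done in nearly linear time, and whether the restriction $s<s_d$ for $d\ge3$ can be removed.

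\end{document}
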